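# Strong Convergence and Divergence of a Projected Gradient Method with Sign-Changing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-projection gradient method of Fan and Yao converges strongly to the minimum norm solution of a solvable smooth convex problem when its weights are nonnegative, tend to zero, and have infinite sum. We determine how far nonnegativity can be relaxed, in terms of the number $N(\eta)$ of disjoint blocks of weights with sum below $-\eta$. Under the other two conditions, strong convergence persists for all step sizes in $(0,2/L)$ if $\int_0^1\sqrt{N(\eta)}\,d\eta<\infty$. Every nonincreasing bound on $N$ that fails this test admits an example in $\ell^2$ with square-summable weights and unbounded iterates.

## 1. Introduction

This paper concerns the problem
$$\min_{x\in C} f(x) \tag{1.1}$$
in a real Hilbert space $H$. Throughout, $C$ is closed and convex, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, the solution set $S$ is nonempty, and $0<\gamma<2/L$. We write $\tilde x$ for the element of $S$ of least norm.

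The classical projected gradient method [1] is
$$x_{n+1}=Tx_n,\qquad T=P_C(I-\gamma\nabla f). \tag{1.2}$$
It converges weakly to a solution. Using Hundal's example [2], Xu [3] showed that it need not converge in norm, and he gave strongly convergent modifications; see also Yao et al. [4]. Fan and Yao [5] then proposed
$$x_{n+1}=P_C\big(I+\theta_n(\sigma A-B)\big)Tx_n, \tag{1.3}$$
where $A$ is a $\rho$-contraction and $B$ is a bounded, self-adjoint, strongly positive operator with coefficient greater than $\sigma\rho$. They proved strong convergence for weights $\theta_n\in[0,1]$ such that
$$\text{(i)}\ \ \lim_{n\to\infty}\theta_n=0,\qquad\qquad \text{(ii)}\ \ \lim_{n\to\infty}\sum_{k=0}^{n}\theta_k=+\infty .$$
For $A=0$ and $B=I$, the limit is $\tilde x$ [5, Theorem 3.6].

Conditions (i) and (ii) are those that Halpern [6] found necessary for anchored iterations. The remaining restriction on the weights is their sign. Here (1.3) differs from a convex-combination scheme, because its second projection keeps the iterates feasible for every real $\theta_n$. How much negative weight can the method tolerate?

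The convergence theorems known to us use nonnegative weights. Negative weights may be treated as errors, but the available results require the errors to be summable [7], small relative to the weights [8], or of martingale type up to a summable bias [9]. They do not apply, for instance, to $\theta_n=1/n+(-1)^n n^{-2/3}$, whose positive and negative masses are asymptotically equal.

Let $N(\eta)$ be the largest number of disjoint blocks of consecutive weights, each with sum less than $-\eta$. For $A=0$ and $B=I$, we prove that (i), (ii), and
$$\int_0^1\sqrt{N(\eta)}\,d\eta<\infty \tag{1.4}$$
imply $x_n\to\tilde x$. We then construct examples showing that no weaker bound on $N$ suffices. Finally, we show that the result fails for general contractions $A$, and also for general averaged mappings $T$. Thus averagedness, on which the proof in [5] rests, cannot yield it.

The proof builds on the self-contractedness of (1.2) for $\gamma\le1/L$; see Böhm and Daniilidis [10]. The resulting length bounds [11] depend on the dimension, and the weights destroy self-contractedness. We replace these bounds by a dimension-free oscillation estimate for the perturbed iterates, and combine it with a summation argument in the style of Young [12]. Perturbations of unbounded variation have been studied for finite-dimensional sweeping processes under an interior condition [13]. Our main example borrows from [2] the idea of moving along a curve of directions by many small projections.

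## 2. Preliminaries

A *block* is a finite set of consecutive indices, and its *sum* is the sum of the corresponding weights. Suppose that (ii) holds. Let $I_m$ be the shortest block that starts at $m$ and has sum at least $1$; such windows are customary in stochastic approximation [14]. Let $N_m(\eta)$ be the largest number of disjoint blocks in $I_m$ with sum less than $-\eta$, and put
$$\omega_m=\int_0^\infty\sqrt{N_m(\eta)}\,d\eta. \tag{2.1}$$
Every block in $I_m$ has sum at least $-\omega_m$.

A *family* is a finite list of integer intervals $[s_i,t_i]$ with $s_i<t_i\le s_{i+1}$. For a finite real sequence $a$, write $\Delta a_n=a_{n+1}-a_n$ and
$$\|a\|_*=\max\ K^{-1/2}\sum_{i=1}^K|a_{t_i}-a_{s_i}|, \tag{2.2}$$
where the maximum is over all $K\ge1$ and all families of $K$ intervals. This seminorm compares Chanturiya's modulus of variation [15] with $\sqrt K$.

**Proposition 2.1** (See [3, 16]). *The mapping $T$ is $(2+\gamma L)/4$-averaged and $\operatorname{Fix}(T)=S$. Hence $T$ is nonexpansive and*
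$$\|Tx-z\|^2\le\|x-z\|^2-\kappa\|x-Tx\|^2\quad(z\in S),\qquad \kappa=\frac{2-\gamma L}{2+\gamma L}.$$
*If $\|y_n-Ty_n\|\to0$, then every weak subsequential limit of $\{y_n\}$ lies in $S$.*

The next lemma is a form of the standard proximal gradient inequality; compare [10, Lemma 3.5].

**Lemma 2.2.** *Let $v\in H$, $x=P_Cv$, $y=Tx$, and $d^2=\|v-x\|^2+\|x-y\|^2$. Then*

(a) *$\|y-z\|^2\le\|v-z\|^2+d^2$ if $z\in C$ and $f(z)\le f(y)$;*

(b) *$\|y-z\|^2\le\|v-z\|^2-\kappa d^2$ if $z\in S$.*

*Proof.* For $z\in C$ we have $\|x-z\|^2\le\|v-z\|^2-\|v-x\|^2$. With Proposition 2.1, this gives (b). The projection inequality, convexity, and the descent lemma give
$$2\langle x-y,z-y\rangle\le2\gamma\langle\nabla f(x),z-y\rangle\le2\gamma\big(f(z)-f(y)\big)+\gamma L\|x-y\|^2 .$$
The left side equals $\|x-y\|^2+\|y-z\|^2-\|x-z\|^2$. Since $\gamma L<2$, (a) follows. □

**Lemma 2.3.** *Given real numbers $\lambda_0,\dots,\lambda_\ell$, put $\mu_n=\max_{k\le n}\lambda_k$ and $b_n=\mu_n-\lambda_n$. Let $F(\eta)$ be the largest size of a family with $\lambda_{s_i}-\lambda_{t_i}>\eta$ for all $i$, and let $\omega=\int_0^\infty\sqrt{F(\eta)}\,d\eta$. There is an absolute constant $M$ such that, for every family and every real sequence $a$,*
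$$\Big(\sum_i(b_{t_i}-b_{s_i})^2\Big)^{1/2}\le M\omega,\qquad \sum_i\Big|\sum_{n=s_i}^{t_i-1}\Delta b_n\,(a_n-a_{s_i})\Big|\le M\omega\|a\|_*. \tag{2.3}$$

*Proof.* Both left sides are seminorms in $b$. We first evaluate them on a sequence $g$ with $|g_n|\le\delta$ and at most $m$ nonzero increments. The first is at most $2\delta\sqrt m$. If $n_1<\dots<n_r$ are the indices in $[s,t)$ with $\Delta g_n\ne0$, and $n_0=s$, then
$$\sum_{n=s}^{t-1}\Delta g_n(a_n-a_s)=\sum_{j=1}^r(g_t-g_{n_j})(a_{n_j}-a_{n_{j-1}}).$$
So the second is at most $2\delta\sqrt m\,\|a\|_*$.

For $k\in\mathbb Z$, put $b^k_0=0$. Set $b^k_n=b_n$ if $|b_n-b^k_{n-1}|>2^{-k}$, and $b^k_n=b^k_{n-1}$ otherwise. Let $m_k$ be the number of jumps of $b^k$. Then $|b_n-b_n^k|\le2^{-k}$, and $b=\sum_k(b^k-b^{k-1})$ is a finite sum. Its $k$th term is bounded by $3\cdot2^{-k}$ and has at most $m_k+m_{k-1}$ jumps. It therefore suffices to prove that $\sum_k2^{-k}\sqrt{m_k}\le14\,\omega$.

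If $s<t$ and $b_t>b_s$, then $\lambda$ drops by at least $b_t-b_s$ on a subinterval of $[s,t]$. Indeed, either $\mu_t=\mu_s$ and $\lambda_s-\lambda_t=b_t-b_s$, or $\mu_t=\lambda_r$ for some $r\in(s,t)$ and $\lambda_r-\lambda_t=b_t$.

The jumps of $b^k$ are increments of $b$ over a family, so at most $F(2^{-j})$ of them lie in $(2^{-j},2^{1-j}]$. They all exceed $2^{-k}$ in modulus, and their sum is nonnegative. Hence $2^{-k}m_k$ is at most twice the sum of the positive jumps, and
$$2^{-k}m_k\le4\sum_{j\le k}2^{-j}F(2^{-j}).$$
It follows that
$$\sum_k2^{-k}\sqrt{m_k}\le2\sum_j2^{-j}\sqrt{F(2^{-j})}\sum_{k\ge j}2^{-(k-j)/2}\le14\,\omega. \qquad □$$

**Lemma 2.4.** *Suppose that $R_{i+1}\ge(1-\pi_i)R_i+b_i$, where $0\le\pi_i\le1$, $b_i>0$, $\pi_i=o(b_i)$, and $\sum b_i=\infty$. Then $R_i\to+\infty$.*

*Proof.* Fix $M>0$. For large $i$ we have $R_{i+1}-M\ge\min\{R_i-M,0\}+b_i/2$. So $R_i$ eventually exceeds $M$ and stays above it. □

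## 3. Main Results

We study the minimum norm method of [5] with real weights.

**Algorithm 3.1.** Choose $x_0\in C$ and $\{\theta_n\}\subset\mathbb R$, and set
$$y_n=P_C(I-\gamma\nabla f)x_n,\qquad x_{n+1}=P_C\big((1-\theta_n)y_n\big),\qquad n\ge0. \tag{3.1}$$

**Remark 3.2.** We need only the following local form of (1.4):
$$\text{(iii)}\ \ \lim_{m\to\infty}\omega_m=0 .$$
Under (1.4), $N(\eta)$ is finite for each $\eta>0$, so $N_m(\eta)=0$ for large $m$. Since $N_m\le N$, dominated convergence gives (iii).

Nonnegative weights have $N\equiv0$. The weights $\theta_n=1/n+(-1)^nn^{-q}$ for $n\ge1$, with $\theta_0=0$, satisfy (1.4) whenever $q>1/2$. Indeed, a block starting at $s\ge1$ has sum at least $-s^{-q}$, so $N(\eta)\le1+\eta^{-1/q}$.

**Theorem 3.3.** *Under the standing assumptions, let $\{\theta_n\}$ be a real sequence satisfying (i), (ii), and (iii). Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $\tilde x$.*

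The proof rests on an estimate over one window. Put
$$\varepsilon_m=\omega_m+\sup_{n\ge m}|\theta_n|,\qquad \zeta_m=\sup_{n\ge m}\big(\|\tilde x\|^2-\|y_n\|^2\big)^+\le\|\tilde x\|^2 .$$

**Proposition 3.4.** *There are $\varepsilon_*\in(0,1/3]$ and $M>0$, depending only on $\kappa$, with the following property. Assume (ii) and $\varepsilon_m\le\varepsilon_*$, and put $\lambda_n=\prod_{k=m}^{n-1}(1-\theta_k)^{-1}$. Then there is a first index $m'>m$ with $\lambda_{m'}\ge2$. For $m\le n\le m'$, we have $1/2\le\lambda_n\le3$ and*
$$\lambda_n\|y_n-\tilde x\|^2\le(1+M\varepsilon_m)\|y_m-\tilde x\|^2+2\zeta_m+M\varepsilon_m\|\tilde x\|^2. \tag{3.2}$$

*Proof.* The symbol $\lesssim$ denotes inequality up to a factor depending only on $\kappa$.

*Step 1: the window.* For $m\le s<t$,
$$\lambda_t/\lambda_s\ge\exp\Big(\sum_{n=s}^{t-1}\theta_n\Big)\ge1+\sum_{n=s}^{t-1}\theta_n. \tag{3.3}$$
Thus $m'$ exists and $\{m,\dots,m'-1\}\subset I_m$. On $[m,m']$ we have $1-\omega_m\le\lambda_n\le2/(1-\varepsilon_m)$, so $1/2\le\lambda_n\le3$.

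Relabel the indices $m,\dots,m'$ as $1,\dots,\ell-1$. Add two artificial steps by setting
$$y_0=y_\ell=\tilde x,\qquad\theta_0=\theta_{\ell-1}=0,\qquad\lambda_0=1,\qquad\lambda_\ell=\lambda_{\ell-1}.$$
Put $R=\max_{0\le n\le\ell}\|y_n\|$, $a_n=\|y_n\|^2$, $v_n=(1-\theta_n)y_n$, and $X_n=\lambda_ny_n$. For $1\le n\le\ell-2$, let $d_n$ be the number $d$ of Lemma 2.2 with $v=v_n$. Let $d_0=d_{\ell-1}=2R$.

Write $\lambda=\mu-b$ as in Lemma 2.3. By (3.3), $F(\eta)\le N_m(\eta/3)$, so (2.3) holds with $\omega\le3\omega_m$. The sequence $\mu$ is nondecreasing, its total increase is at most $2$, and its increments are at most $3\varepsilon_m$. Since $\Delta\lambda_n=\lambda_{n+1}\theta_n$, we obtain, for every family,
$$\sum_i(\lambda_{t_i}-\lambda_{s_i})^2\lesssim1,\qquad\|\lambda\|_*\lesssim1,\qquad\sum_{n=0}^{\ell-1}\theta_n^2\lesssim\varepsilon_m. \tag{3.4}$$

*Step 2: an energy identity.* Define
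$$D_n(z)=\lambda_{n+1}\big(\|v_n-z\|^2-\|y_{n+1}-z\|^2+d_n^2\big),\qquad q_n=\lambda_{n+1}(\theta_n^2a_n+d_n^2).$$
By Lemma 2.2(a), and by the choice of $d_n$ for the artificial steps,
$$D_n(y_k)\ge0\quad\text{whenever } f(y_k)\le f(y_{n+1}). \tag{3.5}$$
Since $\Delta X_n=\lambda_{n+1}(y_{n+1}-v_n)$, we also have
$$D_n(z)-D_n(z')=2\langle\Delta X_n,z-z'\rangle,\qquad\|\Delta X_n\|^2\le6q_n,\qquad\|\Delta y_n\|^2\le6q_n. \tag{3.6}$$
The identity $\|(1-\theta)y-z\|^2=(1-\theta)\|y-z\|^2+\theta\|z\|^2-\theta(1-\theta)\|y\|^2$ holds for all real $\theta$. Multiplying it by $\lambda_{n+1}$ and summing gives
$$\lambda_t\|y_t-z\|^2+\sum_{n=s}^{t-1}D_n(z)=\lambda_s\|y_s-z\|^2+\sum_{n=s}^{t-1}\Big(\Delta\lambda_n(\|z\|^2-a_n)+q_n\Big). \tag{3.7}$$

Let $J(s,t)=\sum_{n=s}^{t-1}\Delta\lambda_n(a_n-a_s)$ and
$$E(s,t)=\sum_{n=s}^{t-1}q_n+\max\sum_i\Big(|J(s_i,t_i)|+R^2(\lambda_{t_i}-\lambda_{s_i})^2\Big),$$
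where the maximum is over families in $[s,t]$, and $E(s,s)=0$. Then $E(s,r)+E(r,t)\le E(s,t)$ for $s\le r\le t$.

The terms of (3.7) containing $\Delta\lambda_n$ add up to $(\lambda_t-\lambda_s)(\|z\|^2-a_s)-J(s,t)$. If $\|z\|\le R$, then $\big|\|z\|^2-a_s\big|\le2R\|y_s-z\|$, and therefore
$$\tfrac12\|y_t-z\|^2+\sum_{n=s}^{t-1}D_n(z)\le4\|y_s-z\|^2+E(s,t). \tag{3.8}$$

*Step 3: the oscillation estimate.* Call $[s,t]$ an *arch* if
$$f(y_n)\ge\max\{f(y_s),f(y_t)\}\qquad(s<n<t).$$
Each interval $[n,n+1]$ is an arch, and so is $[0,\ell]$. On an arch, (3.5) and (3.8) with $z=y_s$ give $\|y_n-y_s\|^2\le2E(s,t)$ for $s\le n<t$. The last step is controlled by (3.6), so
$$\operatorname{diam}\{y_s,\dots,y_t\}^2\lesssim E(s,t). \tag{3.9}$$

Fix $c_0,\dots,c_{\ell-1}\in\{-1,0,1\}$ and let $U(s,t)=\sum_{n=s}^{t-1}c_n\Delta X_n$. Call the step $[n,n+1]$ *marked* if $n=0$ or $c_n\ne c_{n-1}$. We claim that there is an absolute constant $M_0$ such that every arch with $k\ge1$ marked steps satisfies
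$$\|U(s,t)\|^2\le M_0(2k-1)E(s,t). \tag{3.10}$$

Let $[s',t']\subset[s,t]$ be a shortest arch containing these $k$ steps. The coefficients are constant on each of the two remaining pieces, say equal to $c'$ and $c''$. Hence $U(s,t)=U(s',t')+w+h$, where
$$w=c'\lambda_{s'}(y_{s'}-y_s)+c''\lambda_t(y_t-y_{t'}),\qquad h=c'(\lambda_{s'}-\lambda_s)y_s+c''(\lambda_t-\lambda_{t'})y_{t'}.$$
Here $\|w\|^2\lesssim E(s,t)$ by (3.9), and $\|h\|^2\le2E'$ with $E'=E(s,s')+E(t',t)$.

Let $z,z'\in\{y_s,y_{s'},y_{t'},y_t\}$. Both intervals are arches, so $D_n(z)$ and $D_n(z')$ are nonnegative for $s'\le n\le t'-2$. By (3.6), (3.8), and (3.9),
$$\sum_{n=s'}^{t'-1}|\langle\Delta X_n,z-z'\rangle|\le\frac12\sum_{n=s'}^{t'-2}\big(D_n(z)+D_n(z')\big)+\|\Delta X_{t'-1}\|\,\|z-z'\|\lesssim E(s,t).$$
Thus $|\langle U(s',t'),w\rangle|\lesssim E(s,t)$, regardless of $k$. All the constants in this step are absolute. Expanding the square, we obtain an absolute $M_1$ with
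$$\|U(s,t)\|^2\le\big(\|U(s',t')\|+\sqrt{2E'}\big)^2+M_1E(s,t). \tag{3.11}$$

If $k=1$, then $[s',t']$ is a single step. In this case (3.6) and (3.11) give (3.10) with an absolute $M_0$, which we take to be at least $M_1+2$.

If $k\ge2$, choose $r\in(s',t')$ minimizing $f(y_r)$. Then $[s',r]$ and $[r,t']$ are arches. By the minimality of $[s',t']$, they contain $k_1\ge1$ and $k_2\ge1$ marked steps, where $k_1+k_2=k$. By induction, the Cauchy–Schwarz inequality, and the superadditivity of $E$,
$$\big(\|U(s',r)\|+\|U(r,t')\|+\sqrt{2E'}\big)^2\le\big(M_0(2k-2)+2\big)E(s,t).$$
Together with (3.11), this proves (3.10).

Given a family of $K$ intervals, let $c_n$ be the sign of $\langle X_{t_i}-X_{s_i},\tilde x\rangle$ for $s_i\le n<t_i$, and zero elsewhere. At most $2K+1$ steps are marked. Writing $E=E(0,\ell)$, we deduce from (3.10) that
$$\big\|\{\langle X_n,\tilde x\rangle\}\big\|_*\lesssim R\sqrt E. \tag{3.12}$$

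*Step 4: closing the estimates.* Put $u_n=\lambda_n\|y_n-\tilde x\|^2$. All $D_n(\tilde x)$ are nonnegative, and their sum is at most $E$ by (3.8), because $y_0=\tilde x$. By (3.7),
$$|u_t-u_s|\le\sum_{n=s}^{t-1}D_n(\tilde x)+R^2|\lambda_t-\lambda_s|+E(s,t),$$
so $\|u\|_*\lesssim E+R^2$. Moreover,
$$\lambda_na_n=u_n+2\langle X_n,\tilde x\rangle-\lambda_n\|\tilde x\|^2,\qquad|a_t-a_s|\le2|\lambda_ta_t-\lambda_sa_s|+2R^2|\lambda_t-\lambda_s|.$$
Hence (3.4) and (3.12) imply
$$\|a\|_*\lesssim E+R^2. \tag{3.13}$$

For $1\le n\le\ell-2$, Lemma 2.2(b) gives $D_n(\tilde x)\ge(1+\kappa)\lambda_{n+1}d_n^2$. Apply (3.7) with $z=\tilde x$, $s=1$, and $t\le\ell-1$, and split $\Delta\lambda_n=\Delta\mu_n-\Delta b_n$. The contribution of $\mu$ is at most $2\zeta_m$. The contribution of $b$ is
$$\sum_{n=1}^{t-1}\Delta b_n(a_n-a_1)+(b_t-b_1)(a_1-\|\tilde x\|^2).$$
By (2.3) and (3.4), there is an absolute $M_2$ such that
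$$u_t+\kappa\sum_{n=1}^{t-1}\lambda_{n+1}d_n^2\le u_1+2\zeta_m+M_2\varepsilon_m\big(R^2+\|a\|_*\big). \tag{3.14}$$

In particular, $\sum_{n=0}^{\ell-1}q_n\lesssim R^2+\varepsilon_m\|a\|_*$. The same splitting gives $\sum_i|J(s_i,t_i)|\lesssim R^2+\varepsilon_m\|a\|_*$ for every family. With (3.4), these bounds yield
$$E\lesssim R^2+\varepsilon_m\|a\|_* .$$
If $\varepsilon_*$ is small enough, this and (3.13) imply $\|a\|_*\lesssim R^2$. Then (3.14) becomes
$$u_t\le u_1+2\zeta_m+M_3\varepsilon_mR^2\qquad(1\le t\le\ell-1), \tag{3.15}$$
with $M_3$ depending only on $\kappa$. Finally, $R^2\le2\|\tilde x\|^2+4\max_tu_t$. If also $8M_3\varepsilon_*\le1$, it follows that $R^2\le8u_1+20\|\tilde x\|^2$. Substituting this into (3.15) proves (3.2). □

### The Proof of Theorem 3.3

By (i) and (iii), $\varepsilon_m\to0$. Take $m_0$ large and put $m_{j+1}=m_j'$. Proposition 3.4 gives
$$\|y_{m_{j+1}}-\tilde x\|^2\le\tfrac34\|y_{m_j}-\tilde x\|^2+\zeta_{m_j}+M\varepsilon_{m_j}\|\tilde x\|^2. \tag{3.16}$$
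Thus $\{y_{m_j}\}$ is bounded, and by (3.2) so is $\{y_n\}$. Consequently,
$$\|y_{n+1}-Ty_n\|\le\|x_{n+1}-y_n\|\le|\theta_n|\,\|y_n\|\to0,$$
and $\|y_{n+k}-T^ky_n\|\to0$ for each fixed $k$.

The steps of a nonexpansive orbit have nonincreasing length. Proposition 2.1 therefore gives $\|T^{k+1}y-T^ky\|^2\le\|y-\tilde x\|^2/(\kappa(k+1))$. Hence
$$\limsup_{n\to\infty}\|y_n-Ty_n\|\le\frac{\sup_n\|y_n-\tilde x\|}{\sqrt{\kappa(k+1)}}$$
for every $k$, so $\|y_n-Ty_n\|\to0$.

All weak subsequential limits of $\{y_n\}$ thus lie in $S$. Therefore $\liminf\|y_n\|\ge\|\tilde x\|$, that is, $\zeta_m\to0$. Now (3.16) gives $y_{m_j}\to\tilde x$, and (3.2) gives $y_n\to\tilde x$. Since $\|x_{n+1}-y_n\|\to0$, the theorem follows. □

We next show that (1.4) cannot be improved.

**Theorem 3.5.** *Let $0<\gamma<2$, and let $\nu:(0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1\sqrt{\nu(\eta)}\,d\eta=\infty$. On $C=H=\ell^2$ there exist a convex function $f$ with a $1$-Lipschitz gradient and a unique minimizer, a point $x_0$, and weights satisfying (i), (ii),*
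$$\sum_n\theta_n^2<\infty,\qquad N(\eta)\le\nu(\eta)\quad(0<\eta\le1),$$
*for which the sequence $\{x_n\}$ of Algorithm 3.1 is unbounded.*

We call weights *paired* if their nonzero terms are, in order, $\tau_{2i_0},\tau_{2i_0+1},\dots$, where
$$\tau_{2i}=\delta_i+\beta_i,\qquad\tau_{2i+1}=-\delta_i. \tag{3.17}$$
Here $\delta_i,\beta_i>0$ tend to zero, $\delta_i+\beta_i\le1/2$, and $\sum\beta_i=\infty$.

Paired weights satisfy (i) and (ii). A block has negative sum only if its first nonzero weight is some $-\delta_i$, and its sum is then at least $-\delta_i$. Hence
$$N(\eta)=\#\{i\ge i_0:\delta_i>\eta\}. \tag{3.18}$$
Note also that $(1-\tau_{2i})(1-\tau_{2i+1})=1-\pi_i$, where $\pi_i=\delta_i^2+\beta_i(1+\delta_i)\in(0,1)$.

The following proposition turns successive projections into gradient steps for one smooth function.

**Proposition 3.6.** *Let $0<\gamma<2$, let $K_0\supset K_1\supset\cdots$ be closed convex cones, and let $Z_k\in H$ satisfy $Z_{k+1}\in K_k$. Put $Y_k=P_{K_k}Z_k$. There are integers $m_k\ge1$ and a convex function $g$, with a $1$-Lipschitz gradient and $\operatorname{argmin}g=\bigcap_kK_k$, such that $G=I-\gamma\nabla g$ is positively homogeneous and*
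$$\sum_k\|G^{m_k}Z_k-Y_k\|\le1 .$$

*Proof.* Set $c_0=1/2$. Given $c_k$, first choose $m_k\ge1$ and then $c_{k+1}\in(0,c_k/2]$ so that
$$(1-\gamma c_k)^{m_k}\|Z_k\|\le2^{-k-2},\qquad4m_kc_{k+1}\|Z_k\|\le2^{-k-2}.$$
Let $g=\frac12\sum_kc_k\operatorname{dist}(\cdot,K_k)^2$. Its minimizers form $\bigcap_kK_k$, and its gradient $\sum_kc_k(I-P_{K_k})$ is $1$-Lipschitz and positively homogeneous. In particular, $G$ is nonexpansive.

Let $w$ lie on the segment $[Z_k,Y_k]$. Then $w\in K_l$ for $l<k$, $P_{K_k}w=Y_k$, and $\|w\|\le\|Z_k\|$. Hence $Gw$ is within $4c_{k+1}\|Z_k\|$ of the point $Y_k+(1-\gamma c_k)(w-Y_k)$, which lies on the same segment. Iterating and using nonexpansiveness gives $\|G^{m_k}Z_k-Y_k\|\le2^{-k-1}$. □

### The Proof of Theorem 3.5

*Step 1: the nonzero weights.* Put $\eta_i=\sup\{\eta\in(0,1]:\nu(\eta)\ge i\}$. This sequence is positive and nonincreasing, and $\#\{i:\eta_i>\eta\}\le\nu(\eta)$. Integrating $\sqrt{\nu}\le1+\sum_{1\le i\le\nu}i^{-1/2}$ shows that $\sum\eta_i/\sqrt i=\infty$.

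By Cauchy condensation, the numbers $p_k=\min\{1,2^{k/2}\eta_{2^k}\}$ have infinite sum. By the Abel–Dini theorem, the numbers $p_k'=p_k/(1+p_1+\dots+p_k)$ have infinite sum and are square-summable. Set $\delta_i=2^{-k/2}p_k'$ for $2^{k-1}<i\le2^k$. Then
$$\delta_i\le\eta_i,\qquad\sqrt i\,\delta_i\to0,\qquad\sum\delta_i^2<\infty,\qquad\sum\delta_i/\sqrt i=\infty .$$
The same theorem provides $\beta_i>0$ with $\beta_i=o(\delta_i/\sqrt i)$ and $\sum\beta_i=\infty$.

Define $\tau_j$ by (3.17), and take $i_0\ge2$ so large that
$$|\tau_j|\le\frac1{80\sqrt j}\quad(j\ge2i_0),\qquad\pi_i\le\frac{\delta_i}{30\sqrt i}\quad(i\ge i_0). \tag{3.19}$$
By (3.18), the required conditions on the weights hold however zeros are inserted. Put $\Lambda_{2i_0}=1$, $\Lambda_{j+1}=\Lambda_j/(1-\tau_j)$, and $\xi_j=\Lambda_{j+1}-\Lambda_j$. Then $\Lambda_j\ge1$, and $\xi_j$ has sign $(-1)^j$.

*Step 2: a path of directions.* Let $e,e_1,e_2,\dots$ be an orthonormal basis, and write
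$$V_j(s,a)=e_1+\dots+e_j+se_{j+1}+(-1)^jae .$$
Given $h_j\in[0,1/8]$, *stage* $j\ge2i_0$ consists of two oriented segments:
$$V_j(0,-\tfrac18)\to V_j(\tfrac12,\tfrac18-h_j),\qquad\text{followed by}\qquad V_j(\tfrac12,\tfrac18)\to V_j(1,\tfrac18).$$
Each stage ends where the next begins. The gap between its two segments will be crossed by the weight $\tau_j$.

Let $V=V_j(s,a)$ lie on one of these segments, whose direction is $V'=e_{j+1}+(-1)^ja'e$. Put $Q=V'-rV$, where $r=\langle V,V'\rangle/\|V\|^2$, so that $Q\perp V$. We claim that
$$\langle Q,W\rangle\ge0\quad\text{for every later point } W\text{ of the path}. \tag{3.20}$$
On the same segment this follows from $\langle Q,V'\rangle=\|Q\|^2$. Beyond the endpoint $\bar V$ of the segment, it suffices to check that $\langle Q,W-\bar V\rangle\ge0$.

Let $u\ge0$ and $v$ be the coordinates of $W-\bar V$ along $e_{j+1}$ and $(-1)^je$. Since $j\ge4$,
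$$\langle Q,W-\bar V\rangle=(1-rs)u+(a'-ra)v,\qquad|r|=\frac{|s+aa'|}{j+s^2+a^2}\le\frac12 .$$
On the first segment, $a'\in[1/4,1/2]$, so $1-rs\ge3/4$ and $0\le a'-ra\le1$. Either $W$ is on the second segment and $v=h_j\ge0$, or $W$ is in a later stage, where $u=1/2$ and $v\ge-1/4$. On the second segment, $a'=0$, $ra\ge0$, $u=0$, and $v\le0$. In each case (3.20) follows.

Divide both segments of stage $j$ into $l_j$ equal pieces. For a piece from $V^-$ to $V$, a *move* sends a positive multiple $Z$ of $V^-$ to its projection $Y$ on the ray through $V$. The angle between $V^-$ and $V$ is acute, and $Z-Y$ is a negative multiple of $Q$. By (3.20), $Y=P_KZ$, where $K$ is the closed convex cone generated by the path from $V$ onward.

The cones of successive moves decrease, and their intersection is $\{0\}$. Indeed, from stage $j$ onward, every element of such a cone has equal coordinates along $e_1,\dots,e_j$, and this common value bounds all its coordinates in modulus.

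Each segment has length at most $1$ and distance at least $2$ from the origin. The angle of a move therefore has sine at most $1/(2l_j)$. So the moves along one segment multiply the norm by at least $1-1/(4l_j)$.

*Step 3: an ideal orbit.* Start stage $2i_0$ at the unit vector on its initial ray. Suppose that stage $j$ is entered with norm $r_j$, and that $R_j:=r_j/\Lambda_j\ge1/2$.

For fixed $l_j$, the moves along the first segment end at $\varrho V_j(\frac12,\frac18-h_j)$. Here $\varrho$ depends continuously on $h_j$, and $\varrho\ge\frac34r_j/\sqrt{j+1}$. By (3.19),
$$|\xi_j|\le2\Lambda_j|\tau_j|\le\frac{r_j}{20\sqrt j}\le\frac\varrho8 .$$
The intermediate value theorem therefore gives $h_j\in(0,1/8]$ with $\varrho h_j=|\xi_j|$.

Now add $\xi_je$. This takes the orbit to $\varrho V_j(\frac12,\frac18)$ and increases its norm by at least
$$\frac{\varrho h_j(\frac14-h_j)}{2\sqrt{j+1}}\ge\frac{|\xi_j|}{18\sqrt j}.$$
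Complete the stage with the moves along the second segment. These bounds are uniform in $l_j$, so we can choose $l_j$ large enough that $r_{j+1}\ge r_j+|\xi_j|/(20\sqrt j)$. Dividing by $\Lambda_{j+1}$ gives
$$R_{j+1}\ge(1-\tau_j)R_j+\frac{|\tau_j|}{20\sqrt j},\qquad\text{hence}\qquad R_{2i+2}\ge(1-\pi_i)R_{2i}+\frac{\delta_i}{30\sqrt i}. \tag{3.21}$$
By (3.19) and induction, $R_{2i}\ge1$ and $R_{2i+1}\ge1/2$, so the construction continues indefinitely. Since $\pi_i=o(\delta_i/\sqrt i)$, Lemma 2.4 gives $R_{2i}\to\infty$.

*Step 4: realization.* Enumerate all moves as $Z_k\mapsto Y_k=P_{K_k}Z_k$. Then $Z_{k+1}$ is either $Y_k$ or $Y_k+\xi_je$, and in both cases it belongs to $K_k$. Take $g$, $G$, and $m_k$ from Proposition 3.6, and set $f(x)=g(x+e)$ and $x_0=Z_0-e$. The unique minimizer of $f$ is $-e$.

Allot $m_k$ iterations to move $k$. Give the last of them the weight $\tau_j$ if the move is followed by the addition of $\xi_je$, and set all other weights to zero. With $w_n=x_n+e$, Algorithm 3.1 becomes
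$$w_{n+1}=(1-\theta_n)Gw_n+\theta_ne. \tag{3.22}$$
Let $\lambda_n=\prod_{k<n}(1-\theta_k)^{-1}$. By homogeneity, $W_n=\lambda_nw_n$ satisfies
$$W_{n+1}=GW_n+(\lambda_{n+1}-\lambda_n)e.$$
Since $G$ is nonexpansive, Proposition 3.6 shows that $W_n$ is within distance $1$ of $Z_k$ at the start of move $k$. At the start of stage $2i$, therefore,
$$\|w_n\|\ge(r_{2i}-1)/\Lambda_{2i}\ge R_{2i}-1\to\infty. \qquad □$$

Theorems 3.3 and 3.5 combine into an exact test.

**Corollary 3.7.** *For a nonincreasing function $\nu:(0,1]\to[0,\infty)$, the following are equivalent.*

(a) *$\int_0^1\sqrt{\nu(\eta)}\,d\eta<\infty$.*

(b) *Algorithm 3.1 converges strongly to $\tilde x$ for all data satisfying the standing assumptions and all weights satisfying (i), (ii), and $N\le\nu$ on $(0,1]$.*

(c) *Its iterates are bounded for all such data and weights.*

For example, if $\nu(\eta)=\eta^{-2}\log^{-q}(1/\eta)$ near zero, these statements hold exactly when $q>2$. The corollary concerns the class of all weights obeying a given bound on $N$. We do not claim that (iii) is necessary for each individual sequence; the examples are infinite-dimensional and use long runs of zero weights.

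Finally, we return to the general scheme (1.3). For paired weights with nonincreasing $\delta_i$, formula (3.18) turns (1.4) into $\sum\delta_i/\sqrt i<\infty$. The next theorem shows that for general $A$, or for general averaged $T$, any nonsummable $\{\delta_i\}$ can cause divergence. It applies to $\delta_i=1/i$ and $\beta_i=1/(i\log i)$, $i\ge4$, for which Algorithm 3.1 always converges.

**Theorem 3.8.** *Let $\delta_i,\beta_i$ be as in (3.17), with $\sum\delta_i=\infty$ and $\beta_i=o(\delta_i)$. On $C=H=\ell^2$, each of the following iterations has an unbounded orbit for some paired weights with these nonzero terms:*

(a) *the scheme (1.3) with $\gamma=L=\sigma=1$, $B=I$, a suitable $f$ with a unique minimizer, and a suitable $\rho$-contraction $A$, for any prescribed $\rho\in(0,1)$;*

(b) *$x_{n+1}=(1-\theta_n)Tx_n$, for a suitable affine $1/2$-averaged mapping $T$ with a unique fixed point.*

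*Proof.* (a) Perform the moves of Step 2 above for $j\ge4$, with $h_j=0$, $l_j=2^j$, initial norm $4$, and no additions. All norms stay above $2$. Proposition 3.6 gives a function $f=g$ with the unique minimizer $0$. The orbit $W_n=G^nZ_0$ has nonincreasing norm, so $\|W_n\|\ge1$ for all $n$. It is an orbit of (1.2), and hence converges weakly to $0$.

Put $\hat x=x/\|x\|$. We can choose increasing indices $n_j\ge1$ such that the vectors $\hat W_{n_j}$ are at mutual distance at least $1$. By Lipschitz extension, there is a $2$-Lipschitz function $\phi:H\to[-1,1]$ with $\phi(\hat W_{n_j})=(-1)^j$. Set
$$A(x)=\tfrac\rho3\,\phi(\hat x)\,x,\qquad A(0)=0 .$$
Since $\|y\|\,\|\hat x-\hat y\|\le\|x-y\|$ for $\|x\|\ge\|y\|>0$, the mapping $A$ is a $\rho$-contraction.

Take $\theta_{n_j-1}=\tau_j$ and all other weights zero, and let $x_0=W_0$. By homogeneity, $x_n=t_nW_n$ with $t_n>0$, and the weight $\tau_j$ multiplies $t_n$ by $1-\tau_j+\rho|\tau_j|/3$. The $i$th pair contributes the factor $1+(2\rho/3+o(1))\delta_i$. Hence $\|x_n\|\to\infty$.

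(b) Regard complex $\ell^2$ as a real Hilbert space, and let $e=(2^{-k})_{k\ge1}$. Let $G$ multiply coordinate $k$ by $\frac12\big(1+\exp(2\pi\sqrt{-1}/l_k)\big)$, with integers $l_k\ge3$ chosen below. Then $Tx=G(x+e)-e$ is $1/2$-averaged and has the unique fixed point $-e$. Take $x_0=-e$. The vectors $w_n=x_n+e$ obey (3.22).

Split the indices $j$ into consecutive groups $j_k\le j<j_{k+1}$, with each $j_k$ even. In group $k$, let stage $j$ consist of $l_k-1$ zero weights followed by $\tau_j$. Let $R_j$ be $(-1)^{j-1}$ times the real part of coordinate $k$ of $w_n$ at the start of stage $j$. Within this group,
$$R_{j+1}=\chi(1-\tau_j)R_j+2^{-k}|\tau_j|,\qquad\chi=\cos^{l_k}(\pi/l_k).$$
Since $\|G\|\le1$, the initial value $R_{j_k}$ has a lower bound that depends only on the earlier $\tau_j$. For $\chi=1$, Lemma 2.4 shows that the solution starting at this lower bound tends to $+\infty$ along even indices.

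Choose $j_{k+1}$ so that this solution exceeds $k+1$ there. Since $\chi\to1$ as $l_k\to\infty$, we can then choose $l_k$ so that $R_{j_{k+1}}>k$. Doing this for every $k$ makes $\{x_n\}$ unbounded. □

## References

[1] E. S. Levitin and B. T. Polyak, "Constrained minimization methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 6, no. 5, pp. 1–50, 1966.

[2] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[3] H. K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[4] Y. Yao, S. M. Kang, J. Wu, and P. X. Yang, "A regularized gradient projection method for the minimization problem," *Journal of Applied Mathematics*, vol. 2012, Article ID 259813, 2012.

[5] S. Fan and Y. Yao, "Strong convergence of a projected gradient method," *Journal of Applied Mathematics*, vol. 2012, Article ID 410137, 2012.

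[6] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[7] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[8] O. A. Boikanyo and G. Moroşanu, "A proximal point algorithm converging strongly for general errors," *Optimization Letters*, vol. 4, pp. 635–641, 2010.

[9] V. Colao and K. R. Foglia, "On the convergence of HalpernSGD," arXiv:2601.18906, 2026.

[10] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201, 2020.

[11] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, pp. 251–282, 1936.

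[13] C. Castaing, N. Marie, and P. Raynaud de Fitte, "Sweeping processes perturbed by rough signals," arXiv:1702.06495, 2017.

[14] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.

[15] Z. A. Chanturiya, "The modulus of variation of a function and its application in the theory of Fourier series," *Doklady Akademii Nauk SSSR*, vol. 214, pp. 63–66, 1974.

[16] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, Cambridge, 1990.
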